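# Optimal Pass Complexity Bounds for Multi-class Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many passes over the data are needed to train norm-regularized multi-class classifiers. The answer is given by a Rademacher complexity. Let $r_T$ be the Rademacher complexity of the class scores on $T$ orthonormal inputs. For every rotation-invariant regularizer, a fully corrective variant of the Frank-Wolfe algorithm has optimization error $O(r_T^2/T^2)$ after $T$ passes for multinomial logistic regression. For the Crammer-Singer and top-$k$ SVMs with $c$ classes, the error is $O(\sqrt{\log c}\,r_T/T)$.

For every such regularizer that treats the classes symmetrically, we prove a lower bound of order $r_T/T$ for the Crammer-Singer SVM. For logistic regression we prove a lower bound of order $r_T^2/T^2$ once $r_T$ exceeds a logarithmic threshold. Both hold for deterministic algorithms with exact passes and for randomized algorithms with passes of any fixed accuracy. On block $\ell_{2,p}$ and Schatten-$p$ balls, the optimal rates improve on those of accelerated gradient methods by a factor $T$ (logistic loss) or $\sqrt T$ (hinge loss).

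**Keywords:** Multi-class classification, Oracle complexity, Rademacher complexities, Frank-Wolfe algorithm, Lower bounds.

## 1 Introduction

Multinomial logistic regression and the multi-class support vector machine (MC-SVM) of Crammer and Singer [2] keep one weight vector for each of $c$ classes. A norm constraint couples these vectors. When $c$ is large, two costs matter: the number of examples needed to generalize, and the number of times the training algorithm must go through them.

Lei, Dogan, Zhou and Kloft [1] studied the first cost. For losses that are Lipschitz continuous with respect to (w.r.t.) the $\ell_\infty$-norm, they bounded the generalization error by the worst-case Rademacher complexity of a linear class. For the block $\ell_{2,p}$-norm, the number of classes then enters through the factor $c^{1/2-1/\max(2,p)}$, up to logarithms. They trained their models with the Frank-Wolfe algorithm, and often obtained the best accuracy with $p>2$.

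The second cost is less well understood. For the logistic loss, Frank-Wolfe has error $O(1/T)$ after $T$ passes, whatever the number of classes. Accelerated methods reach $O(1/T^2)$, but pay a factor $c^{1-2/p}$ when $p>2$. This trade-off cannot be improved for general smooth functions [9]. An empirical risk has more structure, however, because a pass reveals the scores of the individual examples.

### 1.1 Contributions in a Nutshell

We show that one quantity governs both costs. **The optimal error of an MC-SVM after $T$ passes is, up to a factor $\sqrt{\log c}$, its Rademacher complexity on $T$ orthonormal examples divided by $T$.** For the logistic loss the optimal error is the square of this ratio.

For block $\ell_{2,p}$ and Schatten-$p$ balls of radius $\Lambda$, the optimal hinge error is therefore of order
$$
\Lambda\,\min(c,T)^{\frac12-\frac1{\max(2,p)}}\;T^{-3/2}.
$$
For each fixed $p<\infty$ the bounds match up to constants. The phase transition at $p=2$ found in [1] thus also holds for training, with the number of classes capped by the number of passes.

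## 2 Related Work and Contributions

### 2.1 Related Work

#### 2.1.1 Related Work on Multi-class Learning

Generalization bounds with a mild dependency on $c$ come from vector contraction [4] and from $\ell_\infty$ covering numbers [1, 5]. They do not address training.

The Frank-Wolfe rate for smooth losses is $O(\Lambda^2/T)$ [6]. On the balls above with $p\ge2$, Euclidean acceleration gives $O(\Lambda^2c^{1-2/p}/T^2)$. Acceleration in the geometry of the ball gives $O(\Lambda^2/T^{1+2/p})$ [8], which is optimal for black-box functions [9]. Smoothing [7] converts each rate into its square root for hinge losses.

Cox, Juditsky and Nemirovski [10] train the MC-SVM with $p=\infty$ by a dual subgradient method. Ji, Srebro and Telgarsky [11] reach a constant fraction of the best multi-class Frobenius margin $\gamma$ in $\tilde O(1/\gamma)$ iterations. Stochastic methods such as [12] read individual examples and are analyzed in a different cost model.

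#### 2.1.2 Related Work on Matrix-Vector Complexity

The closest results concern matrix games. Sherman [13] obtained the rate $\tilde O(1/T)$ for games between a box and a simplex, although black-box acceleration over a box is impossible.

For two-class Euclidean margin maximization, Kornowski and Shamir [14] proved that deterministic algorithms need $\tilde\Omega(\varepsilon^{-2/3})$ matrix-vector products. Karmarkar, O'Carroll and Sidford [15, 16] obtained a matching upper bound. They charge the directions discovered by the algorithm against the Frobenius norm of the data. We regard the two-class Euclidean case of our results as essentially known from these papers.

We also use several older ideas:

- Re-optimization over all earlier directions appears in fully corrective Frank-Wolfe [17] and in the greedy method of [18].
- Hidden chains and resisting oracles go back to [19], with randomized versions in [20]. Hiding a chain from both sides of the data matrix is the approach of [14].
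- Our inexact passes resemble statistical queries [21].

### 2.2 Contributions of this Paper

#### 2.2.1 Upper Bounds by Orthogonal Increments

We analyze one algorithm for all rotation-invariant norms (Theorem 2). Its error in pass $t$ depends only on the part of the optimal model that lies in the directions found in that pass. These parts are orthogonal, so a Rademacher complexity bounds their total size. The regularizer need not be strongly or uniformly convex. The argument extends to the hard margin (Theorem 3), and there it gives a short proof of the $\tilde O(\varepsilon^{-2/3})$ bound of [16] for two classes.

#### 2.2.2 Lower Bounds by Chains through the Classes

For every symmetric regularizer, we build data that force an algorithm to discover the optimal model one direction per pass (Theorem 4). The chain of directions moves from class to class. It can therefore use as much of the norm budget as the regularizer allows.

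## 3 Main Results

### 3.1 Problem Setting

We are given examples $(x_i,y_i)_{i=1}^n$ with labels in $\mathbb N_c=\{1,\dots,c\}$, where $c\ge2$. The feature vectors $x_i$ lie in the unit ball of an infinite-dimensional Hilbert space $H$. A model $w=(w_1,\dots,w_c)\in H^c$ has scores $h^w(x)=(\langle w_j,x\rangle)_{j=1}^c$. Given convex losses $\Psi_y:\mathbb R^c\to\mathbb R$ and a norm $\tau$ on $H^c$, we minimize
$$
F(w)=\frac1n\sum_{i=1}^n\Psi_{y_i}(h^w(x_i))\quad\text{over}\quad\mathcal W=\{w:\tau(w)\le\Lambda\}.
$$
We write $w^*$ for a minimizer and $F^*$ for the minimum.

**Definition 1 (Invariant regularizers).** The norm $\tau$ is *rotation invariant* if $\tau(Uw_1,\dots,Uw_c)=\tau(w)$ for every orthogonal map $U$ of $H$. It is *symmetric* if it is also unchanged by permuting the components of $w$ and by changing their signs.

We assume rotation invariance throughout. It allows the problem to be solved from kernel evaluations alone. The two families studied in [1], block $\ell_{2,p}$-norms and Schatten-$p$ norms, are symmetric. An orthogonal projection $P$ is the average of the orthogonal maps $I$ and $2P-I$, so
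$$
P\mathcal W\subset\mathcal W.\tag{1}
$$

**Definition 2 (Pass).** The algorithm knows the labels, the loss and $\mathcal W$. It sees the inputs only through passes. A *pass of width $m$ and tolerance $\zeta\ge0$* has two halves.

1. The algorithm submits up to $m$ vectors $q\in\mathbb R^n$. For each, it receives $\frac1n\sum_iq_ix_i$ with an error of norm at most $\zeta\|q\|_\infty$.
2. It then submits up to $m$ vectors $v\in H$. For each, it receives all the numbers $\langle v,x_i\rangle$, each with error at most $\zeta\|v\|$.

A pass is *exact* if $\zeta=0$. Computation between passes is not counted.

One iteration of Frank-Wolfe or of an accelerated gradient method costs one pass of width $c$.

### 3.2 Notations

Operators on $H$ act on $H^c$ componentwise, and $\langle w,v\rangle=\sum_j\langle w_j,v_j\rangle$. We write $u\otimes j$ for the element of $H^c$ with $u$ in position $j$ and zeros elsewhere. We set $\|w\|_{2,p}=\|(\|w_j\|)_j\|_p$ and $B^2=\frac1n\sum_i\|x_i\|^2$.

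A function is *$\beta$-smooth* w.r.t. a norm if its gradient is $\beta$-Lipschitz from that norm to its dual. The Bregman divergence is $D_F(w',w)=F(w')-F(w)-\langle\nabla F(w),w'-w\rangle$. The symbols $C$ and $c_0$ denote positive universal constants.

**Definition 3 (Rademacher complexity on orthonormal inputs).** For orthonormal $u_1,\dots,u_T\in H$, let
$$
r_T=\max_{j_1,\dots,j_T\in\mathbb N_c}\ \mathbb E_\epsilon\sup_{w\in\mathcal W}\frac1T\sum_{t=1}^T\epsilon_t\langle w_{j_t},u_t\rangle ,
$$
where the $\epsilon_t$ are independent random signs.

By rotation invariance, the supremum depends neither on the signs nor on the orthonormal system. The function class here is the linear class $v\mapsto\langle w,v\rangle$ of [1], evaluated at the points $u_t\otimes j_t$.

### 3.3 Upper Bounds by Orthogonal Increments

> **Algorithm 1 (Fully corrective subspace method).** Set $V_0=\{0\}$ and $w^0=0$. For $t=0,\dots,T-1$:
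> 1. Compute $\nabla F(w^t)$. Let $V_{t+1}$ be the span of $V_t$ and the $c$ components of this gradient.
> 2. Extend the orthonormal basis of $V_t$ to $V_{t+1}$, and compute the inner products of the new basis vectors with all $x_i$.
> 3. Let $w^{t+1}$ minimize $F$ over $\mathcal W\cap V_{t+1}^c$.

Steps 1 and 2 form one pass of width $c$, and Step 3 uses only stored numbers. For a kernel machine, a pass is one product of the Gram matrix with $c$ vectors and costs $O(n^2c)$. Step 3 has at most $c^2T$ variables, and its objective can be evaluated in time linear in $n$.

For the analysis, define $V_{T+1}$ by Step 1 as well. Let $E_t$ be the projection onto $V_{t+1}\cap V_t^\perp$. To allow for errors, we call nested subspaces $V_t$ and points $w^t\in\mathcal W\cap V_t^c$ a *$\xi$-accurate run* if, for $0\le t\le T$,
$$
\langle\nabla F(w^t),w-w^t\rangle\ge-\xi\quad\text{for all }w\in\mathcal W\cap V_t^c,\tag{2}
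$$
$$
|\langle\nabla F(w^t),w\rangle|\le\xi\quad\text{for all }w\in\mathcal W\cap(V_{t+1}^\perp)^c.\tag{3}
$$
With exact passes, Algorithm 1 produces a $0$-accurate run.

**Lemma 1 (Structural lemma).** *Let $F$ be convex and differentiable. In a $\xi$-accurate run, for $0\le s<t\le T$,*
$$
F(w^t)-F^*\le\langle\nabla F(w^{t-1})-\nabla F(w^t),\,E_tw^*\rangle+3\xi,\tag{4}
$$
$$
D_F(w^s,w^t)\le F(w^s)-F(w^t)+\xi.\tag{5}
$$

**Theorem 2 (Upper bounds for a general regularizer).** *Run Algorithm 1 with exact passes.*

*(a) If each $\Psi_y$ is $\beta$-smooth w.r.t. $\|\cdot\|_\infty$, then*
$$
F(w^T)-F^*\le C\beta B^2\,\frac{r_T^2}{T^2}.
$$

*(b) If each $\Psi_y$ is $L$-Lipschitz w.r.t. $\|\cdot\|_\infty$, and the algorithm is applied to the smoothed losses (9), then*
$$
F(w^T)-F^*\le CLB\sqrt{\log c}\;\frac{r_T}{T}.
$$

*For $L$-Lipschitz losses, both bounds hold with $B$ replaced by $1$, and with any prescribed additive error, under a sufficiently small tolerance $\zeta>0$. This tolerance does not depend on $n$ or on the data.*

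We next consider the hard margin $\gamma(w)=\min_{i,\,j\ne y_i}\langle w_{y_i}-w_j,x_i\rangle$. We apply Algorithm 1 to
$$
F_\mu(w)=\mu\log\sum_{i}\sum_{j\ne y_i}\exp\big(\langle w_j-w_{y_i},x_i\rangle/\mu\big).
$$

**Theorem 3 (Upper bound for the hard margin).** *Let $N=2^k$ with $k\ge1$, and let $\mu=256(k+1)r_N/N$. After $T=2kN$ exact passes,*
$$
\gamma(w^T)\ge\max_{w\in\mathcal W}\gamma(w)-\mu\big(1+\log(nc)\big).
$$
*For $\tau=\|\cdot\|_{2,p}$, the same holds if each class keeps its own subspace, spanned by its own gradient components. Step 3 then has at most $T$ variables per class.*

### 3.4 Lower Bounds by Chains through the Classes

We consider the Crammer-Singer hinge loss and the multinomial logistic loss,
$$
\Psi_y(z)=\max_j\big(1_{j\ne y}+z_j-z_y\big)\qquad\text{and}\qquad\Psi_y(z)=\log\sum_je^{z_j-z_y}.
$$
Both are $2$-Lipschitz w.r.t. $\|\cdot\|_\infty$. The logistic loss is also $1$-smooth, since its Hessian form at a direction $v$ is a variance of the coordinates of $v$.

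**Theorem 4 (Lower bounds for a general regularizer).** *Let $\tau$ be symmetric and $c\ge4$. Consider an algorithm that makes $T$ passes of any width $m$ and outputs $\hat w\in\mathcal W$. Put*
$$
\varepsilon_T=\begin{cases}c_0\min(1,r_T/T)&\text{for the hinge loss,}\\ c_0\min(1,r_T/T)^2&\text{for the logistic loss, assuming }r_T\ge C\log(cT).\end{cases}
$$

*(a) Suppose the algorithm is deterministic and the passes are exact. For every $n\ge96\,mT(T+1)$ there is a data set on which $F(\hat w)-F^*\ge\varepsilon_T$.*

*(b) Suppose the algorithm is randomized and $0<\zeta\le1$. There are a data set of size $O(T\zeta^{-2}\log(2mT))$ and admissible answers for which $F(\hat w)-F^*\ge\varepsilon_T$ with probability at least $1/2$.*

**Remark 1 (Scope).** Theorem 4 does not cover randomized algorithms with exact passes. Those can sample individual examples or sketch the data, and this can be faster.

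## 4 Applications

### 4.1 $\ell_p$-norm and Schatten-$p$ Norm Machines

Let $1\le p\le\infty$, and put $\bar p=\max(2,p)$ and $\kappa=\min(c,T)^{1/2-1/\bar p}$.

**Proposition 5 (Lower and upper bound on $r_T$).** *For the block $\ell_{2,p}$-norm and the Schatten-$p$ norm,*
$$
\Lambda\kappa/\sqrt{2T}\le r_T\le\Lambda\kappa/\sqrt T.
$$

At $T=nc$ this has the order of the worst-case Rademacher complexity in [1, Proposition 7].

**Corollary 6 (Optimal rates).** *Take either norm, $c\ge4$ and $\Lambda\kappa\le T^{3/2}$. Consider passes of width $m\ge c$ in either model of Theorem 4, with $\zeta$ small enough in model (b).*

*(a) For the Crammer-Singer MC-SVM, the optimal worst-case error after $T$ passes lies between*
$$
c_0\,\Lambda\kappa\,T^{-3/2}\qquad\text{and}\qquad C\sqrt{\min(\bar p,\log c)}\;\Lambda\kappa\,T^{-3/2}.
$$
*The upper bound also holds for the top-$k$ MC-SVM [3].*

*(b) For multinomial logistic regression, the optimal error is at most $C\Lambda^2\kappa^2T^{-3}$. It is at least $c_0\Lambda^2\kappa^2T^{-3}$ if $\Lambda\kappa\ge C\sqrt T\log(cT)$.*

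For fixed $p<\infty$ and small $\varepsilon$, the Crammer-Singer machine thus needs
$$
\Theta\Big(\min\Big\{\big(\Lambda c^{1/2-1/\bar p}/\varepsilon\big)^{2/3},\ (\Lambda/\varepsilon)^{\bar p/(\bar p+1)}\Big\}\Big)
$$
passes to reach error $\varepsilon$.

**Remark 2 (Comparison with the state of the art).** The table lists the error after $T$ passes, without logarithmic factors.

| Method | Logistic loss | Hinge loss |
|---|---|---|
| Frank-Wolfe [1, 6], with smoothing for the hinge | $\Lambda^2T^{-1}$ | $\Lambda T^{-1/2}$ |
| Best accelerated method [7, 8] | $\Lambda^2\kappa^2T^{-2}$ | $\Lambda\kappa T^{-1}$ |
| Algorithm 1, and the lower bound | $\Lambda^2\kappa^2T^{-3}$ | $\Lambda\kappa T^{-3/2}$ |

For $p=\infty$ and $c\ge T$, which includes the spectral norm, black-box acceleration gains nothing over Frank-Wolfe. Algorithm 1 reduces the number of passes to its square root.

### 4.2 Training to Statistical Accuracy

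Little is gained by optimizing below the Rademacher complexity at the actual sample size. One number of passes reaches that level for all regularizers and radii.

**Corollary 7.** *With $T=\lceil n^{1/3}\rceil$, the error in Theorem 2 is at most $C\beta r_n^2$ in case (a), and at most $CL\sqrt{\log c}\;r_n$ in case (b).*

## 5 Proofs

We use two standard facts (see, e.g., [22]). First, a convex function $\Psi$ on $\mathbb R^c$ that is $\beta$-smooth w.r.t. $\|\cdot\|$ satisfies
$$
\|\nabla\Psi(z')-\nabla\Psi(z)\|_*^2\le2\beta\,D_\Psi(z',z).\tag{6}
$$
Second, let $s\ge2$ have dual exponent $s^*$. Then $\frac12\|\cdot\|_{s^*}^2$ is $\frac1{s-1}$-strongly convex w.r.t. $\|\cdot\|_{s^*}$, and the conjugate of a $\lambda$-strongly convex function is $1/\lambda$-smooth w.r.t. the dual norm.

### 5.1 Proofs on Rademacher Complexities

**Lemma 8.** *(a) We have $r_1=\max_{w\in\mathcal W}\|w\|_{2,\infty}$, $r_{T+1}\le r_T$ and $r_{kT}\ge r_T/\sqrt k$.*

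*(b) For $w\in\mathcal W$ and projections $E_1,\dots,E_T$ onto mutually orthogonal subspaces, $\sum_t\|E_tw\|_{2,\infty}\le Tr_T$.*

*Proof.* (a) The first claim is the definition. The second follows by deleting the smallest of $T+1$ terms.

For the third, take $w$, $u_t$ and $j_t$ attaining $r_T$. Enlarge each line $\mathbb Ru_t$ to a $k$-dimensional space, using fresh directions orthogonal to all $u$'s and all components of $w$. This space has an orthonormal basis whose vectors each have inner product $1/\sqrt k$ with $u_t$. Give all of them the label $j_t$.

(b) Let $j_t$ maximize $\|E_tw_j\|$, and let $u_t$ be the unit vector in the direction of $E_tw_{j_t}$. If that vector is zero, use a fresh direction. The $u_t$ are orthonormal and $\langle w_{j_t},u_t\rangle=\|E_tw\|_{2,\infty}$. ∎

*Proof of Proposition 5.* Suppose label $j$ is used $n_j$ times. Then $\sum_tu_t\otimes j_t$ has orthogonal components of norms $\sqrt{n_j}$, which are also its singular values. For both norms, duality gives
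$$
r_T=\frac\Lambda T\max_{n_1+\dots+n_c=T}\big\|(\sqrt{n_j})_j\big\|_{p^*}.
$$
For $p\le2$ the maximum is $\sqrt T$. For $p>2$, at most $k=\min(c,T)$ entries are nonzero, and Hölder's inequality bounds the maximum by $\kappa\sqrt T$. Taking $k$ entries with $n_j\ge\lfloor T/k\rfloor\ge T/(2k)$ gives the lower bound. ∎

### 5.2 Proof of Upper Bounds

*Proof of Lemma 1.* Let $G_t=\nabla F(w^t)$, and let $P_t$ project onto $V_t$. By convexity,
$$
F(w^t)-F^*\le\langle G_t,w^t-P_tw^*\rangle-\langle G_t,E_tw^*\rangle-\langle G_t,(I-P_{t+1})w^*\rangle .
$$
All three projections of $w^*$ lie in $\mathcal W$ by (1). The first term is at most $\xi$ by (2), and the last is at most $\xi$ by (3). The components of $E_tw^*$ are orthogonal to $V_t$, so (3) at time $t-1$ gives $\langle G_{t-1},E_tw^*\rangle\ge-\xi$. This proves (4). Inequality (5) is (2) with $w=w^s$. ∎

**Lemma 9 (Rate for a general norm on the scores).** *Let each $\Psi_y$ be $\beta$-smooth w.r.t. a norm $\|\cdot\|$ on $\mathbb R^c$, and put $\|w\|_{\rm op}=\sup_{\|x\|\le1}\|h^w(x)\|$. Suppose that $\sum_{t=1}^T\|E_tw\|_{\rm op}\le T\rho$ for all $w\in\mathcal W$ and all mutually orthogonal projections $E_t$. Then every $\xi$-accurate run satisfies*
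$$
F(w^T)-F^*\le\max\big\{2^{12}\beta\rho^2B^2/T^2,\ 2(T+3)\xi\big\}.
$$

*Proof.* Put $\delta_t=F(w^t)-F^*+(T-t)\xi$. By (5), $\delta_{t-1}-\delta_t\ge D_F(w^{t-1},w^t)\ge0$. We may assume $\delta_T>2(T+3)\xi$. Then (4) gives $\delta_t\le2\langle G_{t-1}-G_t,E_tw^*\rangle$ for $1\le t\le T$.

**Step 1: a recursion.** Define
$$
a_t=\|E_tw^*\|_{\rm op},\qquad b_t^2=\frac1n\sum_i\|E_tx_i\|^2,\qquad g_{t,i}=\nabla\Psi_{y_i}(h^{w^t}(x_i)).
$$
Then $\sum_ta_t\le T\rho$ and $\sum_tb_t^2\le B^2$. The scores of $E_tw^*$ at $x_i$ equal its scores at $E_tx_i$, so their norm is at most $a_t\|E_tx_i\|$. By the Cauchy-Schwarz inequality,
$$
\delta_t\le2a_tb_t\Big(\frac1n\sum_i\|g_{t-1,i}-g_{t,i}\|_*^2\Big)^{1/2}.\tag{7}
$$
Call $t$ *good* if $a_t\le4\rho$ and $b_t^2\le4B^2/T$. At least $T/2$ indices are good. Let $Q=512\beta\rho^2B^2/T$. By (6), the average in (7) is at most $2\beta(\delta_{t-1}-\delta_t)$. Hence every good $t$ satisfies
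$$
\delta_t^2\le Q(\delta_{t-1}-\delta_t).\tag{8}
$$
The hypothesis with $E_1=I$ gives $\|w\|_{\rm op}\le T\rho$ on $\mathcal W$. By smoothness, $\|g_{t-1,i}-g_{t,i}\|_*\le2\beta T\rho\|x_i\|$. So (7) also gives $\delta_t\le QT^{3/2}/16$ for good $t$.

**Step 2: solving the recursion.** Let $\alpha_1\ge\alpha_2\ge\cdots$ be the values of $\delta_t/Q$ at the good indices. Then $\alpha_1\le T^{3/2}/16$, and (8) gives $\alpha_{k-1}\ge\alpha_k+\alpha_k^2$.

If $\alpha_k\ge1$, then $\alpha_k\le\alpha_{k-1}/2$. So the number of values that are at least $1$ is at most $\max(0,\frac32\log_2T-3)\le T/4$. At least $T/4$ values are therefore below $1$. For these,
$$
\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\ge\frac1{1+\alpha_k}\ge\frac12 .
$$
The last value is thus at most $8/T$, and $\delta_T\le8Q/T$. ∎

*Proof of Theorem 2.* For the $\ell_\infty$-norm, $\|w\|_{\rm op}=\|w\|_{2,\infty}$. By Lemma 8(b) we may take $\rho=r_T$, which proves (a).

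For (b), let $s\ge2$ and $\mu>0$, and define
$$
\Psi_y^\mu(z)=\inf_{z'}\Big\{\Psi_y(z-z')+\frac{\|z'\|_s^2}{2\mu}\Big\}.\tag{9}
$$
This function is convex and $L$-Lipschitz w.r.t. $\|\cdot\|_\infty$, and $\Psi_y-\mu L^2/2\le\Psi_y^\mu\le\Psi_y$. Its conjugate is $\Psi_y^*+\frac\mu2\|\cdot\|_{s^*}^2$, so it is $\frac{s-1}\mu$-smooth w.r.t. $\|\cdot\|_s$.

Let $\rho_s$ be an admissible value of $\rho$ for that norm. Lemma 9 with $\mu=\sqrt s\,\rho_sB/(LT)$ yields
$$
F(w^T)-F^*\le CLB\sqrt s\,\rho_s/T.\tag{10}
$$
For $s=\max(2,\log c)$ we have $\|\cdot\|_s\le e\|\cdot\|_\infty$. So $\rho_s=er_T$ is admissible, and (b) follows.

Finally, let the tolerance be $\zeta>0$. The algorithm submits at most $cT$ orthonormal vectors $v_k$. Let $\eta_{ik}$ be the error in the answer for $\langle v_k,x_i\rangle$, and put $\tilde x_i=x_i+\sum_k\eta_{ik}v_k$. Then $\|\tilde x_i-x_i\|\le\zeta\sqrt{cT}$, and Step 3 minimizes the risk $\tilde F$ of the data $\tilde x_i$ exactly.

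Each gradient component received is within $2L\zeta\sqrt{cT}$ of the corresponding component of $\nabla\tilde F(w^t)$. So the run is $\xi$-accurate for $\tilde F$, with $\xi=2cLr_1\zeta\sqrt{cT}$. The risks on the two data sets differ by at most $Lr_1\zeta\sqrt{cT}$ on $\mathcal W$. Lemma 9 does not use $\|x_i\|\le1$, so it applies to $\tilde F$ with $B\le1+\zeta\sqrt{cT}$. This proves the last claim. ∎

*Proof of Theorem 3.* Write $F=F_\mu$ and $\delta_t=F(w^t)-F^*$. Let $\pi_t$ be the softmax distribution at $w^t$ on the pairs $(i,j)$ with $j\ne y_i$. Then $D_F(w^s,w^t)=\mu\,\mathrm{KL}(\pi_t\|\pi_s)$. The squared Hellinger distance is at most the KL divergence, so (5) gives
$$
\|\sqrt{\pi_s}-\sqrt{\pi_t}\|_2^2\le(\delta_s-\delta_t)/\mu\qquad(s<t).\tag{11}
$$
We claim that if $g:=\delta_{t_0}\ge\mu$, then $\delta_{t_0+N}\le g/2$.

Let $\bar\pi$ be the coordinatewise maximum of $\pi_{t_0},\dots,\pi_{t_0+N}$. We bound its mass by the Rademacher-Menshov argument; a dyadic decomposition of the iterates is also used in [16]. Each $\sqrt{\pi_t}-\sqrt{\pi_{t_0}}$ is a sum of increments over dyadic intervals, with at most one interval from each of $k+1$ levels. By (11), the squared norms of all increments on one level sum to at most $g/\mu$. Applying Cauchy-Schwarz in each coordinate, we get
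$$
\sum_{i,j}\bar\pi_{ij}\le2+2(k+1)^2g/\mu\le4(k+1)^2g/\mu .
$$

For $t_0<t\le t_0+N$, put
$$
a_t=\|E_tw^*\|_{2,\infty},\qquad h_t=\|\sqrt{\pi_t}-\sqrt{\pi_{t-1}}\|_2,\qquad b_t^2=\sum_{i,j}\bar\pi_{ij}\|E_tx_i\|^2 .
$$
By (4) and Cauchy-Schwarz,
$$
\delta_t\le2a_t\sum_{i,j}|\pi_{t,ij}-\pi_{t-1,ij}|\,\|E_tx_i\|\le4a_th_tb_t .
$$
We have $\sum a_t\le Nr_N$, $\sum h_t^2\le g/\mu$ and $\sum b_t^2\le4(k+1)^2g/\mu$. For some $t$, each of $a_t$, $h_t^2$ and $b_t^2$ is at most $4/N$ times its bound. For this $t$,
$$
\delta_t\le128(k+1)\,r_N\,g/(\mu N)=g/2 .
$$
Since $\delta_t$ is nonincreasing, the claim follows.

Now $\delta_0\le2r_1\le2\sqrt N\,r_N\le N^2\mu$. After $2k$ groups of $N$ passes we therefore have $\delta_T\le\mu$. The margin bound follows from $-\gamma(w)\le F_\mu(w)\le-\gamma(w)+\mu\log(nc)$.

For the block norm, each component may be rotated separately. So (1) and Lemma 1 hold for class-wise projections $E_t^j$. Lemma 8(b) holds too, after rotating the components into mutually orthogonal subspaces. The proof then goes through with $\|E_tx_i\|$ replaced by $\frac12(\|E_t^jx_i\|+\|E_t^{y_i}x_i\|)$. ∎

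### 5.3 Proof of Lower Bounds

*Proof of Theorem 4.* Put $N=T+1$, $a=r_T/60$ and $c'=\lfloor(c-2)/2\rfloor$. Note that $c'\ge c/5$. We proceed in six steps.

**Step 1: spreading the norm budget over the classes.** Take $w\in\mathcal W$, orthonormal vectors and labels attaining $r_T$. Let $\Pi_j$ project onto the span of the vectors with label $j$.

For signs $\epsilon\in\{\pm1\}^c$, the operator $U_\epsilon=\sum_j\epsilon_j\Pi_j$ is an average of two orthogonal maps. Hence $(\epsilon_jU_\epsilon w_j)_j\in\mathcal W$. Averaging over $\epsilon$ gives $(\Pi_jw_j)_j\in\mathcal W$. This element has orthogonal components. At most $T$ of their norms $\nu_j$ are nonzero, and $\sum_j\nu_j^2\ge Tr_T^2$ by Cauchy-Schwarz.

Put $n_j=\lfloor16\nu_j^2/r_T^2\rfloor$, so that $\sum_jn_j\ge15T$. Call an element of $H^c$ *light* if its components are orthogonal and, after some permutation, have norms at most $\sqrt{n_j}$. By symmetry and convexity,
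$$
\tau(v)\le4\Lambda/r_T\quad\text{for every light }v.\tag{12}
$$
Relabel the classes so that $n_1\ge n_2\ge\cdots$. Then $n_1+\dots+n_{c'}\ge3T\ge N+1$. Choose $j_0,\dots,j_N\in\mathbb N_{c'}$ so that each class $j$ occurs at most $n_j$ times.

**Step 2: properties of the losses.** For a set $S$ of two or three classes, let $\Psi_S$ be the average of $\Psi_y$ over $y\in S$. Its infimum $m_S$ is $1$ for the hinge loss and $\log|S|$ for the logistic loss. For $|S|=3$ and distinct $j,j'\in S$, let
$$
\omega(\alpha)=\inf\{\Psi_S(z)-m_S:\ z_j-z_{j'}=\alpha\}.
$$
This function is convex and even, vanishes at $0$, and does not depend on $S,j,j'$.

For the hinge loss, averaging $\Psi_y(z)\ge1+\max_{j\in S\setminus\{y\}}z_j-z_y$ over $y\in S$ gives $\Psi_S(z)\ge1+\frac13(\max_Sz-\min_Sz)$. So $\omega(\alpha)\ge|\alpha|/3$.

For the logistic loss, shift $z$ to have mean zero on $S$. Some coordinate in $S$ then has modulus at least $|\alpha|/2$. Since $e^x\ge1+x+\frac13\min(x^2,1)$, we get $\omega(\alpha)\ge\log(1+\alpha^2/36)\ge\alpha^2/40$ for $|\alpha|\le1$.

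Let $\alpha_0=\min(1,a/(24N))$, and define $g$, $\theta$ and $\ell$ as follows.

| | $g$ | $\theta$ | $\ell(x)$ |
|---|---|---|---|
| Hinge | $\alpha_0/3$ | $0$ | $\max(0,1-x)$ |
| Logistic | $\alpha_0^2/40$ | $ce^{-a/3}$ | $\log(1+e^{-x})$ |

In both cases $g\le\omega(a/(24N))$, $g\le1/3$, and $\eta:=3g/a\le1$. Also $\Psi_y(z)\ge\ell(z_y-z_j)$ for all $j\ne y$.

**Step 3: the data.** Let $e_1,\dots,e_c,u_0,\dots,u_N$ be orthonormal. A *block* is given by a set of classes $S$, a direction $d$, and coefficients $\sigma_1,\dots,\sigma_M\in[-1,1]$, at least half of which are $\pm1$. For each $l\le M$, the block contains a *cell* of twelve examples. The cell consists of six copies of each of the two inputs
$$
\tfrac13\Big(\sum_{j\in S}e_j\pm\sigma_ld\Big),
$$
and the six labels of each input are spread evenly over $S$.

For $t=1,\dots,N$, *link $t$* consists of two blocks. We attach a linear functional to each.

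| Block | $S$ | $d$ | $\lambda(w)$ |
|---|---|---|---|
| Change of class | $A_{t-1}:=\{j_{t-1},\,j_t,\,j_t+c'\}$ | $u_{t-1}$ | $\langle w_{j_{t-1}}-w_{j_t},d\rangle$ |
| Change of direction | $\{j_t,\,c-1,\,c\}$ | $u_{t-1}-u_t$ | $\langle w_{j_t}-w_c,d\rangle$ |

If $j_{t-1}=j_t$, the first set has two elements and its functional is zero. Put $f_t(w)=\langle w_{j_t}-w_c,u_t\rangle$. The two functionals of link $t$ sum to $f_{t-1}-f_t$. Hence all $2N$ functionals sum to $f_0-f_N$.

The links contain $24NM$ examples. We add the same number of *driver* examples. Half have input $\frac13(e_{j_0}+e_c+\eta u_0)$ and label $j_0$. The other half have input $\frac13(e_{j_0}+e_c-\eta u_0)$ and label $c$. All inputs have norm at most $1$.

**Step 4: a good model.** Let $A_N=\{j_N\}$, and let $J$ consist of all classes $j_t$ and $j_t+c'$ together with $c-1$ and $c$. Define
$$
w^\circ=a\sum_{t=0}^N\sum_{j\in A_t}u_t\otimes j+3a\sum_{j\in J}e_j\otimes j .
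$$
The double sum splits into three light elements, using the classes $j_t$, the classes $j_{t+1}\ne j_t$, and the classes $j_{t+1}+c'$. The last sum splits into four light elements, according to the four parts of $J$. By (12), $\tau(w^\circ)\le15a\cdot4\Lambda/r_T=\Lambda$.

On each input of a block, the classes in $S$ have equal scores under $w^\circ$. All other scores are lower by at least $a/3$. So the block's average loss is at most $m_S+\theta$.

On a driver input, the correct class beats the other class of $\{j_0,c\}$ by $\eta a/3=g$. All remaining scores are lower than both by at least $a/3$. So the loss is at most $\ell(g)+\theta$.

**Step 5: models that miss the last direction.** We claim that
$$
|f_N(w)|\le a/4\quad\Longrightarrow\quad F(w)-F^*\ge g/16-\theta.\tag{13}
$$
In a cell with $|\sigma_l|=1$, consider the two classes that define $\lambda$. Their score differences on the two inputs have the form $b\pm\lambda(w)/3$. Since $\omega$ is convex and even, the cell's average loss is at least $m_S+\omega(\lambda(w)/3)$. Every other cell has average loss at least $m_S$.

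Put $x=f_0(w)/a$. The two driver margins have the form $gx\pm b'$, so the average driver loss is at least $\ell(gx)$. By convexity, $\ell(gx)-\ell(g)\ge\chi g(1-x)$, where $\chi=|\ell'(g)|\in[\frac14,1]$. Jensen's inequality over the $2N$ blocks now gives
$$
F(w)-F(w^\circ)\ge\frac{\chi g}2(1-x)+\frac14\,\omega\Big(\frac{f_0(w)-f_N(w)}{6N}\Big)-\theta .
$$
If $x\le\frac12$, the first term is at least $g/16$.

If $x>\frac12$, then $f_0-f_N\ge ax/2$. By convexity, $\omega(ax/(12N))\ge2x\,\omega(a/(24N))\ge2xg$. The first two terms then sum to at least $\chi g/2\ge g/8$. This proves (13).

We have $\alpha_0\ge\min(1,r_T/(2880T))$. For the logistic loss, the assumption $r_T\ge C\log(cT)$ makes $\theta\le g/32$. For small enough $c_0$, the right side of (13) is therefore at least $2\varepsilon_T$.

**Step 6: hiding the chain.** Fix the labels, the vectors $e_j$ and $u_0$ in advance. Let $X^{(k)}$ be the data with the terms $\pm\sigma_ld$ removed from all links $t>k$. In pass $k$, we answer the first half from $X^{(k-1)}$ and the second half from $X^{(k)}$.

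For a query $q$ and a block, let $\tilde q_l$ be the sum of $q$ over the six "$+$" examples of cell $l$, minus its sum over the six "$-$" examples. The errors of our answers in pass $k$ are as follows.

- In the first half, each block of a link $t\ge k$ contributes $\frac1{3n}\big(\sum_l\sigma_l\tilde q_l\big)d$.
- In the second half, each entry is off by at most $\frac23\max_{t\ge k}|\langle u_t,v\rangle|$.

*(a)* Let $M\ge2mT$. Once the first half of pass $k$ is submitted, choose the coefficients of each block of link $k$ as a vertex of the polytope
$$
\Big\{\sigma\in[-1,1]^M:\ \sum_l\sigma_l\tilde q_l=0\text{ for all queries }q\text{ so far}\Big\}.
$$
The polytope contains $0$ and is defined by at most $mT$ equations. So a vertex has at least $M-mT\ge M/2$ coordinates equal to $\pm1$.

Once the second half is submitted, choose $u_k$ orthogonal to all queries $v$ so far, to the $e_j$, and to the earlier $u_t$. After the last pass, choose link $N$ in the same way, with $u_N$ also orthogonal to the components of $\hat w$. All answers are then exact for the final data, and $f_N(\hat w)=0$. So (13) applies.

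For a general $n\ge96mT(T+1)$, take $M=\lfloor n/(48N)\rfloor$ and pad the data with zero inputs. This loses at most a factor $2$.

*(b)* Let all $\sigma_l$ be independent random signs. Let $u_1,\dots,u_N$ be a uniformly random orthonormal system in a $D$-dimensional subspace orthogonal to $u_0$ and the $e_j$. Fix the algorithm's random seed, and consider the run in which all answers are truncated as above.

The queries of pass $k$ depend only on $u_1,\dots,u_{k-1}$ and on the signs of the links $t<k$. Since $|\tilde q_l|\le12\|q\|_\infty$, Hoeffding's inequality gives, for each block of a link $t\ge k$,
$$
\Pr\Big(\Big|\sum_l\sigma_l\tilde q_l\Big|>12M\zeta\|q\|_\infty\Big)\le2e^{-M\zeta^2/2}.
$$
Given $u_1,\dots,u_{k-1}$, each $u_t$ with $t\ge k$ is uniform on the unit sphere of a space of dimension at least $D-T$. Hence
$$
\Pr\big(|\langle u_t,v\rangle|>\zeta'\|v\|\big)\le2e^{-(D-T)\zeta'^2/2},\qquad\zeta'=\min\big(\zeta,\ a/(8r_1)\big).
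$$
The same bound applies to $u_N$ and $v=\hat w_{j_N}-\hat w_c$, whose norm is at most $2r_1$.

There are $O(mT^2)$ such events. For $M=\lceil C\zeta^{-2}\log(2mT)\rceil$ and large $D$, with probability at least $1/2$ none of them occurs. In that case all truncated answers are admissible, and $|f_N(\hat w)|\le a/4$.

Let the oracle return the truncated answer when it is admissible, and the exact answer otherwise. Averaging over the random data gives one data set on which (13) applies with probability at least $1/2$ over the seed. ∎

### 5.4 Proofs on Applications

*Proof of Corollary 6.* The top-$k$ hinge loss is convex and $2$-Lipschitz w.r.t. $\|\cdot\|_\infty$ [1]. Everything except the factor $\sqrt{\bar p}$ then follows from Theorems 2 and 4 and Proposition 5.

For that factor, note that both regularizers satisfy $\|w\|_{2,\bar p}\le\tau(w)$. For the Schatten norm, this holds because the eigenvalues of the Gram matrix of $w$ majorize its diagonal. For the $\ell_s$-norm on the scores, $\|w\|_{\rm op}\le\|w\|_{2,s}$. For $s\ge2$,
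$$
\sum_t\|E_tw\|_{2,s}^s=\sum_j\sum_t\|E_tw_j\|^s\le\|w\|_{2,s}^s .
$$
By Hölder's inequality, $\rho_s=T^{-1/s}\max_{w\in\mathcal W}\|w\|_{2,s}$ is admissible. If $T\le c$, take $s=\bar p$, which gives $\rho_s\le\Lambda T^{-1/\bar p}$. If $T>c$, take $s=2$, which gives $\rho_s\le\Lambda c^{1/2-1/\bar p}T^{-1/2}$. In both cases $\rho_s\le\Lambda\kappa/\sqrt T$, and (10) completes the proof. ∎

*Proof of Corollary 7.* By Lemma 8(a), $r_T\le\sqrt{\lceil n/T\rceil}\,r_n\le\sqrt{2n/T}\,r_n$. Since $T^3\ge n$, we get $r_T/T\le\sqrt2\,r_n$. ∎

## 6 Conclusion

The Rademacher complexity of the linear class introduced in [1] also determines how fast multi-class machines can be trained. For every symmetric regularizer, the optimal error after $T$ passes is $r_T/T$ for the hinge loss, up to a factor $\sqrt{\log c}$. For the logistic loss it is $r_T^2/T^2$, in the range stated in Theorem 4. One algorithm attains both rates.

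Several questions remain open. We do not know whether the factor $\sqrt{\log c}$ is needed for general norms, and we have no multi-class lower bound matching Theorem 3. The optimal rate for randomized algorithms with exact passes is not determined here. Finally, our bounds count passes, and Algorithm 1 stores all earlier directions and solves an inner problem after each one. We have not tested it experimentally, and it would be useful to know whether the same rates are possible with the memory and per-pass work of Frank-Wolfe.
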